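# On the Cost of Solving Regularized Two-Level Programming Problems with and without Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Schmidt make the follower's solution unique by adding $\alpha$ times the upper level objective to the lower level one. We ask how many regularized lower level problems must be solved to minimize the leader's objective globally, with accuracy $\varepsilon$, over an $m$-dimensional cube. The data have bounded second derivatives and are convex in the follower's variable, the upper level objective strongly so. The feasible sets are bounded and satisfy a uniform Slater condition.

Under a uniform constant rank condition, the answer is $\varepsilon^{-m}\alpha^{-m/2}$ up to a logarithmic factor. Without it, $\varepsilon^{-m}\alpha^{-m}$ solutions suffice up to such a factor, and neither exponent can be lowered. For each $\eta>0$ we construct problems, with numbers of variables and constraints depending only on $m$ and $\eta$, on which every algorithm needs at least a constant times $\varepsilon^{-m}\alpha^{-m+\eta}$ solutions.

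**Keywords:** two-level programming, regularization, constant rank, Slater's condition, oracle complexity

## 1. Introduction

In many design and pricing problems, the decision $y$ of a leader changes both the costs and the feasible set of a follower. Let the follower's problem be

$$\Psi(y):=\operatorname*{Argmin}_x\{f(x,y)\mid x\in M(y)\},\qquad M(y):=\{x\in R^n\mid g_k(x,y)\le0,\ k=1,\dots,p\},$$

and let the leader solve problem **(P)**:

$$v:=\min_{x,y}\{F(x,y)\mid y\in Y,\ x\in\Psi(y)\},\qquad Y:=[0,1]^m .$$

For convex lower level problems and strongly convex $F(\cdot,y)$, Dempe and Schmidt [4] replace $\Psi(y)$ by the single point

$$x_\alpha(y):=\operatorname*{argmin}_x\{f(x,y)+\alpha F(x,y)\mid x\in M(y)\}\tag{1.1}$$

and approach **(P)**, for $\alpha\searrow0$, through the problems

$$\Phi_\alpha(y):=F(x_\alpha(y),y)\to\min_{y\in Y}.\tag{1.2}$$

The only constraint qualification in their approximation theorem is Slater's condition. Their algorithm also uses a constant rank assumption, which enters through a formula for directional derivatives. One might expect that another method could dispense with constant rank at little cost. We show that this is false for the global solution of (1.2). When constant rank is dropped, the best possible exponent of $1/\alpha$ in the number of lower level solutions rises from $m/2$ to $m$.

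For fixed $\alpha$, the role of constant rank [9] is well understood. With it, $x_\alpha(\cdot)$ is piecewise smooth [16]. Without it, $x_\alpha(\cdot)$ is Hölder continuous but need not be Lipschitz continuous ([17], cf. also [13]). The Hölder estimate and a uniform grid solve (1.2) with $O(\varepsilon^{-2m}\alpha^{-m})$ lower level solutions. It turns out that the loss in $\varepsilon$ can be avoided, whereas the loss in $\alpha$ cannot.

The closest quantitative results concern approximate solution paths. For problems depending concavely on one parameter, Giesen et al. [6] show that the order $\delta^{-1/2}$ is the sharp number of solutions needed for accuracy $\delta$; see [2] for several parameters. We obtain such a square root law for moving constraints of constant rank, and show that it fails under Slater's condition alone. Bolte et al. [3] prove geometric and complexity-theoretic hardness of general two-level problems. Jiang et al. [10] show that linear independence of the active gradients at every $y$ cannot in general be restored by small perturbations. We know of no earlier lower bound, valid for all algorithms, that separates these two constraint qualifications.

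Section 2 contains the assumptions and the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 transfers both to problem **(P)**. Two auxiliary results are proved in the Appendix.

## 2. The regularized problem and its complexity

### 2.1. Preliminaries

Let $U_r$ be the closed Euclidean ball of radius $r$ around $0\in R^n$. For $B\ge2$, the class $\mathcal P=\mathcal P(n,m,p,B)$ consists of the problems with the following properties, which are quantitative forms of (A1)–(A4) in [4].

**(B1)** $F,f,g_k\in C^2(R^n\times R^m,R)$. On $U_2\times Y$, their values, gradients and Hessians have norm at most $B$.

**(B2)** For each $y$, the functions $f(\cdot,y)$, $g_k(\cdot,y)$ and $F(\cdot,y)-\frac12\|\cdot\|^2$ are convex on $R^n$.

**(B3)** $M(y)\subseteq U_1$ for each $y\in Y$.

**(B4)** For each $y\in Y$ there is $\hat x$ with $g_k(\hat x,y)\le-1/B$ for all $k$.

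The subclass $\mathcal P_{cr}$ is defined by the additional condition

**(CR)** Let $(x,y)\in U_1\times Y$ satisfy $g_k(x,y)<1/B$ for all $k$, and let $K\subseteq\{k: g_k(x,y)>-1/B\}$. Then each nonzero singular value of the matrix $(\nabla_xg_k(x,y))_{k\in K}$ is at least $1/B$.

Janin's condition [9] requires every family of active gradients to have constant rank near the point $(x,y)$ considered. If it holds at all feasible points, then (CR) holds for some $B$. Indeed, points violating (CR) for $B\to\infty$ with a fixed set $K$ would accumulate at a feasible point where $K$ is active and the rank is not locally constant. Condition (CR) does not involve $\alpha$. It is stronger than (A5) in [4], which is imposed only along $x_\alpha(\cdot)$.

An algorithm knows $n,m,p,B,\alpha,\varepsilon$ and learns about the problem by *queries*. In a query it chooses $y\in Y$ and either a point $x$ or a weight $\beta>0$. In the second case $x:=x_\beta(y)$. The answer consists of $x$ and the germs of $F,f,g$ at $(x,y)$, so that all derivatives and Lagrange multipliers are available. Only queries are counted. A point $y\in Y$ is an *$\varepsilon$-solution* of (1.2) if $\Phi_\alpha(y)\le\min_Y\Phi_\alpha+\varepsilon$.

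### 2.2. The results

**Theorem 2.1.** *Let $\alpha,\varepsilon\in(0,1]$. Put $\omega=\alpha$ for the class $\mathcal P$ and $\omega=\sqrt\alpha$ for the class $\mathcal P_{cr}$. For each of the two classes, a deterministic algorithm finds an $\varepsilon$-solution of (1.2) with at most*

$$C(\omega\varepsilon)^{-m}\log\frac2{\omega\varepsilon}$$

*queries, where $C$ depends only on $n,m,p,B$.*

We say that a class *requires $Q$ queries* if no algorithm using fewer queries, even a randomized one, succeeds with probability at least $1/2$ on each of its problems. The main result is the second part of the next theorem.

**Theorem 2.2.** *Let $m\ge1$.*

1. *There are $B,c,\alpha_0,\varepsilon_0>0$ such that, for all $0<\alpha\le\alpha_0$ and $0<\varepsilon\le\varepsilon_0$, finding an $\varepsilon$-solution on $\mathcal P_{cr}(1,m,1,B)$ requires $c\,\varepsilon^{-m}\alpha^{-m/2}$ queries.*
2. *For each $\eta>0$ and each integer $q\ge2$ there are $n,p,B,c,\alpha_0,\varepsilon_0>0$ such that, for all $0<\alpha\le\alpha_0$ and $0<\varepsilon\le\varepsilon_0$, finding an $\varepsilon$-solution on $\mathcal P(n,m,p,B)$ requires*
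$$c\,\varepsilon^{-m}\alpha^{-m+\eta}$$
*queries. This remains true for $C^\infty$ data whose derivatives of order $j$ are bounded by $B\varepsilon^{2-j}$ on $U_2\times Y$ for $2\le j\le q$.*

Thus, for fixed $\varepsilon$, bounds on finitely many higher derivatives cannot replace constant rank.

## 3. The algorithm

In this section, the constants in $O(\cdot)$ and $\lesssim$ depend only on $n,m,p,B$. Let

$$L(x,y,\lambda):=f(x,y)+\alpha F(x,y)+\lambda^\top g(x,y).$$

A *state* is a triple $S=(x,y,\lambda)$, where $y\in Y$, $x=x_\alpha(y)$, and $\lambda$ is a Lagrange multiplier of (1.1). Multipliers exist by (B4), and $L(\hat x,y,\lambda)\ge L(x,y,\lambda)$ gives $\|\lambda\|_1\le4B^2$. For a second state $S'=(x',y',\lambda')$ we write $\Delta x=x'-x$ and $\Delta y=y'-y$.

### 3.1. Motivation

The graph of a monotone map is best described through Minty's parametrization [14]. We use an inequality of monotonicity type to sample the graph of $x_\alpha(\cdot)$ in a similar way.

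A *rule* assigns to each state $S'$ a vector $T(S')\in R^m$ that can be computed from $\lambda'$ and the answer to the query $(y',\alpha)$. Suppose that a list of $O(1)$ rules, all bounded by $C_0=O(1)$, has the following property.

**(T)** For each $y\in Y$, with $x=x_\alpha(y)$, there are a rule $T$ in the list and a vector $\bar z$, $\|\bar z\|\le C_0$, such that

$$\omega^2\|\Delta x\|^2+\|\Delta y\|^2\le\langle\Delta y,\,T(S')-\bar z\rangle\quad\text{for all states }S'.$$

Then the method of centres of gravity [12] can be applied as follows.

**Search algorithm:**

*Step 1.* Put $h=c_0\omega\varepsilon$ with a small constant $c_0\in(0,1)$. Choose an $h$-net $\mathcal N$ of $\{z\in R^m:\|z\|\le C_0\}$ with $O(h^{-m})$ points. Let $j^*$ be the least integer with $(1-1/e)^{j^*}<h^{2m}$.

*Step 2.* For each rule $T$ and each $z\in\mathcal N$, set $Y_0=Y$ and do the following for $j=0,\dots,j^*-1$. Query the centre of gravity $y^j$ of $Y_j$ to obtain a state $S^j$. If $T(S^j)=z$, end this run. Otherwise set
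$$Y_{j+1}=\{y\in Y_j\mid\langle T(S^j)-z,\,y-y^j\rangle\le0\}.$$

*Step 3.* Return the queried point with the smallest value of $\Phi_\alpha$.

**Lemma 3.1.** *Under (T), the algorithm returns an $\varepsilon$-solution after $O((\omega\varepsilon)^{-m}\log(2/(\omega\varepsilon)))$ queries.*

**Proof:** The number of queries is clear. Let $y\in Y$, take $T,\bar z$ from (T), and consider the run for $T$ and a point $z\in\mathcal N$ with $\|z-\bar z\|\le h$. We claim that

$$\langle T(S^j)-z,\,y^j-y\rangle\lesssim h^2\quad\text{for some }j.$$

This is obvious if the run ends early. Otherwise we use Grünbaum's theorem [8]: a cut through the centre of gravity of a convex body leaves at most the fraction $1-1/e$ of its volume. The cube $y+h^2(Y-y)\subseteq Y$ has volume $h^{2m}$, so one of its points $\tilde y$ is cut off in some step $j$. Then $\langle T(S^j)-z,y^j-y\rangle<\langle T(S^j)-z,\tilde y-y\rangle\lesssim h^2$.

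For $S'=S^j$, property (T) now gives $\omega^2\|\Delta x\|^2+\|\Delta y\|^2\lesssim h^2+h\|\Delta y\|$. Hence $\|\Delta x\|+\|\Delta y\|\lesssim c_0\varepsilon$, and $\Phi_\alpha(y^j)\le\Phi_\alpha(y)+\varepsilon$ if $c_0$ is small. □

### 3.2. A rule under Slater's condition

For two states put

$$D=L(x',y,\lambda)-L(x,y,\lambda),\qquad D'=L(x,y',\lambda')-L(x',y',\lambda'),$$
$$E=D+D'-\lambda^\top g(x',y')-\lambda'^\top g(x,y).$$

All four terms of $E$ are nonnegative. Strong convexity gives $\alpha\|\Delta x\|^2\le E=O(1)$. By complementarity and Taylor's formula,

$$\begin{aligned}E&=[L(x',y,\lambda)-L(x',y',\lambda)]+[L(x,y',\lambda')-L(x,y,\lambda')]\\&=\langle\Delta y,\ \nabla_yL(x,y,\lambda')-\nabla_yL(x',y',\lambda)\rangle+O(\|\Delta y\|^2).\end{aligned}\tag{3.1}$$

Let $P=\nabla_yL(x,y,\lambda)$ and $P'=\nabla_yL(x',y',\lambda')$.

**Lemma 3.2.** *On $\mathcal P$, property (T) holds with $\omega=\alpha$ and a single rule.*

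**Proof:** Up to $O(\|\Delta x\|+\|\Delta y\|)$, the two gradients in (3.1) equal $P'$ and $P$, respectively. Hence

$$\alpha\|\Delta x\|^2\le\langle\Delta y,P'-P\rangle+\tfrac\alpha2\|\Delta x\|^2+O(\|\Delta y\|^2/\alpha).$$

Multiply by $2\alpha$ and take $T(S')=2\alpha P'+Cy'$ and $\bar z=2\alpha P+Cy$ with a large constant $C$. □

### 3.3. Rules under constant rank

With $\mu=\lambda'-\lambda$, equation (3.1) can also be written as

$$E=\Big\langle\Delta y,\ P-P'+\sum_k\mu_k\big(\nabla_yg_k(x,y)+\nabla_yg_k(x',y')\big)\Big\rangle+O(\|\Delta y\|^2).\tag{3.2}$$

The aim is to separate the two states in the sum, with an error of the order of

$$\mathcal R:=\sqrt E+\|\Delta y\|.$$

We use a standard inequality. If $\ell$ is convex on $R^n$, with gradient and Hessian $O(1)$ on $U_2$, then

$$\|\nabla\ell(\tilde x)-\nabla\ell(x)\|^2\lesssim\ell(\tilde x)-\ell(x)-\langle\nabla\ell(x),\tilde x-x\rangle,\qquad x,\tilde x\in U_1.\tag{3.3}$$

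It follows by applying one short gradient step to the right-hand side, which is a nonnegative function of $\tilde x$.

Let $x_\tau=x+\tau\Delta x$, $0\le\tau\le1$. By convexity, $L(x_\tau,y,\lambda)$ exceeds the minimum of $L(\cdot,y,\lambda)$ by at most $D$, and the analogous statement holds for $S'$. So (3.3) gives

$$\|\nabla_xL(x_\tau,y,\lambda)\|+\|\nabla_xL(x_\tau,y,\lambda')\|\lesssim\mathcal R.\tag{3.4}$$

Moreover, $\nabla_xL(x,y,\lambda)=0$ and all summands of $L$ are convex. Therefore

$$\lambda_kD_k\le E,\quad\text{where }D_k:=g_k(x',y)-g_k(x,y)-\langle\nabla_xg_k(x,y),\Delta x\rangle\ge0.\tag{3.5}$$

The following lemma is proved in the Appendix.

**Lemma 3.3.** *On $\mathcal P_{cr}$, any two states satisfy*
$$\Big\|\sum_k\mu_k\big(\nabla_yg_k(x',y')-\nabla_yg_k(x,y)\big)\Big\|\lesssim\mathcal R.$$

It remains to estimate the unknown multiplier $\lambda$ from the data at $S'$. One guess out of finitely many is enough for this.

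**Lemma 3.4.** *On $\mathcal P_{cr}$, property (T) holds with $\omega=\sqrt\alpha$.*

**Proof:** Put $\theta=1/(8B\sqrt p)$ and fix a finite $\theta$-net of $U_B$. A *label* consists of a set $K\subseteq\{1,\dots,p\}$ and net points $\hat a_k$, $k\in K$, such that $\|\sum_Kc_k\hat a_k\|\ge\frac7{8B}\|c\|$ for all $c$. There are $O(1)$ labels.

Given a label and a state $S'$, let $\tilde a_k=\nabla_xg_k(x',y')$ if this vector is within $2\theta$ of $\hat a_k$, and $\tilde a_k=\hat a_k$ otherwise. Then

$$\Big\|\sum_Kc_k\tilde a_k\Big\|\ge\frac5{8B}\|c\|\quad\text{for all }c.\tag{3.6}$$

Let $\nu\in R^p$, with $\nu_k=0$ for $k\notin K$, minimize the residual $\|\nabla_x(f+\alpha F)(x',y')+\sum_K\nu_k\tilde a_k\|$. By (3.6), $\nu=O(1)$. The rule belonging to the label is

$$T(S')=Cy'-2P'+4\sum_k(\lambda_k'-\nu_k)\nabla_yg_k(x',y').$$

Now let $y\in Y$. By Carathéodory's theorem, there is a multiplier $\lambda$ whose support $K$ has linearly independent gradients $\nabla_xg_k(x,y)$. Choose net points $\hat a_k$ within $\theta$ of these gradients. By (CR), they form a label.

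Suppose that $\tilde a_k\ne\nabla_xg_k(x',y')$. Then $\|\nabla_xg_k(x',y')-\nabla_xg_k(x,y)\|>\theta$, and (3.3) gives $1\lesssim D_k+\|\Delta y\|$. Hence $\lambda_k\lesssim\mathcal R$ by (3.5). Together with (3.4), this shows that the residual of $\lambda$ is $O(\mathcal R)$. The residual of $\nu$ is no larger, so $\|\nu-\lambda\|\lesssim\mathcal R$ by (3.6).

Inserting this estimate and Lemma 3.3 into (3.2), we get

$$E=\Big\langle\Delta y,\ P-P'+2\sum_k(\lambda'_k-\nu_k)\nabla_yg_k(x',y')\Big\rangle+O(\mathcal R\|\Delta y\|).$$

The error term is at most $E/2+O(\|\Delta y\|^2)$. Since $E\ge\alpha\|\Delta x\|^2$, property (T) follows with $\bar z=Cy-2P$ if $C$ is large. □

Lemmas 3.1, 3.2 and 3.4 prove Theorem 2.1.

## 4. Lower bounds

### 4.1. Hidden perturbations

We use the classical device of hiding a perturbation in one of many places [15].

**Lemma 4.1.** *Let problems of the class $\mathcal P$ share $F$ and $g$ and have lower level objectives $f_0$ and $f_J$, $J\in\mathcal J$, with $\mathcal J$ finite. Assume that*

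1. *$f_J=f_0$ outside a closed set $\Omega_J$, and these sets are pairwise disjoint;*
2. *$\Phi_\alpha\ge0$ on $Y$ for $f_0$, while $\min_Y\Phi_\alpha\le-2\varepsilon$ for each $f_J$.*

*Then finding an $\varepsilon$-solution requires $|\mathcal J|/2-1$ queries.*

**Proof:** Suppose that $x=x_\beta(y)$ for $f_0$ and that $(x,y)\notin\Omega_J$. Then $x$ is a local, and hence the global, minimizer of $f_J+\beta F$ on $M(y)$.

Fix the random choices of an algorithm with $Q$ queries and run it on $f_0$. The queries, together with the pair $(x_\alpha(y),y)$ at its output $y$, give at most $Q+1$ points. If $\Omega_J$ contains none of them, the run on $f_J$ is identical. Its output then has $\Phi_\alpha(y)\ge0$, so it fails. Thus the algorithm succeeds for at most $Q+1$ indices. Averaging over the random choices gives $Q+1\ge|\mathcal J|/2$. □

**Proof of Theorem 2.2, Part 1:** Put $s=8\varepsilon\le1$. Choose at least $c(s\sqrt\alpha)^{-m}$ disjoint closed balls of radius $s\sqrt\alpha$ with centres in $Y$. Let $\chi_J:R^m\to[0,1]$ be rescaled copies of one smooth function, supported in these balls and equal to 1 at their centres. For $x\in R$ let

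$$F=\tfrac12x^2-x,\quad g=x^2-1,\quad f_0=\tfrac\alpha2x^2+\alpha x,\quad f_J=f_0-\alpha s^2\tanh(x/s)\chi_J(y).$$

Since $|\tanh''|\le1$, each $f_J$ is convex in $x$. Conditions (B1)–(B4) and (CR) hold with $B$ independent of $\alpha$ and $s$.

For $f_0$ we have $x_\alpha\equiv0$. For $f_J$, at the centre of its ball, $x=x_\alpha(y)$ solves $2x/s=1-\tanh^2(x/s)$. So $s/3\le x\le s/2$ and $F\le-s/4=-2\varepsilon$. Now apply Lemma 4.1. □

### 4.2. A lower level problem with many separated solutions

For Part 2 we need a follower whose solution visits almost $1/\alpha$ separated places as a single parameter runs through $[0,1]$. Equation (3.1) indicates how this can happen. If $f$ and $F$ do not depend on $y$, its leading term is

$$\Delta y\,\big(\lambda'^\top\nabla_yg(x,y)-\lambda^\top\nabla_yg(x',y')\big).$$

The bilinear expression in parentheses should have the sign of $\Delta y$ and be much larger than $|\Delta y|$. The next lemma, proved in the Appendix, supplies such expressions in a fixed dimension.

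**Lemma 4.2.** *For each $\theta>0$ there are integers $d$ and $N_0\ge2$ with the following property. For every $N\in\{N_0,N_0^2,\dots\}$ there are vectors $v_i,w_i$, $0\le i<N$, in the unit ball of $R^d$ such that*

$$\langle w_i,v_i\rangle=0,\qquad\operatorname{sign}(i-j)\,\langle w_i,v_j\rangle\ge N^{-\theta}\quad(i\ne j).$$

The difficulty is to realize these vectors by convex constraints with bounded derivatives. We use a separate block of variables for each of $\Lambda$ digits of $y$. This gives $N^\Lambda$ solutions, while smoothing costs a power of $N$ that does not grow with $\Lambda$.

**Lemma 4.3.** *Let $q\ge2$ and $\Lambda\ge1$ be integers. There are $n_0,N_0,c,C>0$ and a finite set $Z$, depending only on $q$ and $\Lambda$, such that the following objects exist for every $N\in\{N_0,N_0^2,\dots\}$:*

1. *numbers $0<\rho\le1$ and $0<\gamma\le\rho^q$ with $\gamma\rho^2\ge cN^{-(\Lambda+q+3)}$;*
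2. *$N^\Lambda$ points $(u_i,y_i)\in R^{n_0}\times[0,1]$ with $\|u_i\|\le C$ and $\|u_i-u_j\|>2\rho$ for $i\ne j$;*
3. *functions $H_z\in C^\infty(R^{n_0}\times R,R)$, $z\in Z$, convex in $u$ for $y\in[0,1]$. On $R^{n_0}\times[0,1]$, the derivative $\partial_yH_z$ and all derivatives of orders $2,\dots,q$ are bounded by $C$. So are $H_z(0,y)$ and $\nabla_uH_z(0,y)$.*

*They satisfy, for every $i$,*

$$\tfrac\gamma2\|u\|^2+\max_{z\in Z}H_z(u,y_i)\ge0\quad\text{for all }u,\text{ with equality at }u=u_i.\tag{4.1}$$

**Proof:** Apply Lemma 4.2 with $\theta=1/((\Lambda+1)(q+3))$. Put $Z=\{-1,1\}^{d\Lambda}$, $n_0=2d\Lambda$, and

$$b=2N,\quad a=\frac{N^{-\theta}}{12\sqrt d},\quad\rho=\frac{a^{\Lambda+1}}{2\sqrt d\,b},\quad\gamma_0=\frac{a^{\Lambda+1}}{3\Lambda b^\Lambda},\quad\gamma=\rho^q\gamma_0.$$

Then Property 1 holds.

*The points.* For $i=(i_1,\dots,i_\Lambda)\in\{0,\dots,N-1\}^\Lambda$ let

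$$r_i^\ell=\sum_{t=\ell}^\Lambda2i_tb^{-t}\in[0,b^{1-\ell}),\qquad y_i=r_i^1.$$

Write $u=(\xi^\ell,\zeta^\ell)_{\ell=1}^\Lambda$ with blocks in $R^d$. Define $u_i$ by

$$\xi^\ell=v_{i_\ell},\qquad\zeta^\ell=b^{\ell-1}r_i^\ell v_{i_\ell}.$$

Then $\|u_i\|^2\le2\Lambda$. If $i_\ell\ne j_\ell$, then $\|u_i-u_j\|\ge|\langle w_{i_\ell},v_{j_\ell}-v_{i_\ell}\rangle|\ge N^{-\theta}>2\rho$. This is Property 2.

*Affine pieces.* For $z=(z^\ell)_{\ell=1}^\Lambda\in[-1,1]^{d\Lambda}$ define

$$G_i^\ell(u,y)=(y-y_i+r_i^\ell)\xi^\ell-b^{1-\ell}\zeta^\ell,$$
$$A_i^z(u,y)=\sum_\ell a^\ell\big[\langle z^\ell,G_i^\ell(u,y)\rangle-\langle w_{i_\ell},G_i^\ell(u,y_i)\rangle\big].$$

Here $a^\ell$ is the $\ell$-th power of $a$. The functions $A_i^z$ are linear in $u$ and affine in $z$. They depend on $y$ only through $y\sum_\ell a^\ell\langle z^\ell,\xi^\ell\rangle$, which is the same for all $i$. We have $G_i^\ell(u_i,y_i)=0$, and $A_i^z(\cdot,y_i)$ vanishes identically for $z=(w_{i_\ell})_\ell\in\operatorname{conv}Z$. Consequently,

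$$A_i^z(u_i,y_i)=0,\qquad\max_{z\in Z}A_i^z(u,y_i)\ge0\quad\text{for all }u.\tag{4.2}$$

*Comparison of two pieces.* Let $i\ne j$ first differ in position $\ell_0$. Put $\Delta=y_i-y_j$ and $\Delta_\ell=r_i^\ell-r_j^\ell$. Then $|\Delta|\ge b^{-\ell_0}$, and $\Delta$ has the sign of $i_{\ell_0}-j_{\ell_0}$. Also, $\Delta_\ell=\Delta$ for $\ell\le\ell_0$, and $|\Delta_\ell|\le|\Delta|$ for $\ell>\ell_0$.

From $G_i^\ell(u_j,y)=(y-y_i+\Delta_\ell)v_{j_\ell}$ we obtain

$$(A_j^z-A_i^z)(u_j,y)=\sum_\ell a^\ell\big[(\Delta-\Delta_\ell)\langle z^\ell,v_{j_\ell}\rangle+\Delta_\ell\langle w_{i_\ell},v_{j_\ell}\rangle\big].$$

The bracket is zero for $\ell<\ell_0$ and at least $N^{-\theta}|\Delta|$ for $\ell=\ell_0$. For $\ell>\ell_0$ its absolute value is at most $3\sqrt d\,|\Delta|$. Hence

$$(A_j^z-A_i^z)(u_j,y)\ge a^{\ell_0}(N^{-\theta}-6\sqrt d\,a)|\Delta|\ge6a^{\Lambda+1}|\Delta|.\tag{4.3}$$

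The gradients of $A_j^z-A_i^z$ with respect to $\xi^\ell$ and $\zeta^\ell$ are

$$a^\ell\big[(\Delta-\Delta_\ell)z^\ell+r_i^\ell w_{i_\ell}-r_j^\ell w_{j_\ell}\big]\qquad\text{and}\qquad a^\ell b^{1-\ell}(w_{j_\ell}-w_{i_\ell}).$$

For $\ell<\ell_0$ they reduce to $a^\ell\Delta\,w_{i_\ell}$ and $0$. For $\ell\ge\ell_0$ we have $b^{1-\ell}\le b|\Delta|$. So the full gradient has norm at most $6\sqrt d\,b|\Delta|$. With (4.3), this gives

$$(A_j^z-A_i^z)(u,y)\ge3a^{\Lambda+1}|\Delta|\ge9\Lambda\gamma_0\qquad\text{if }\|u-u_j\|\le\rho.$$

On this ball $\|u-u_i\|^2\le16\Lambda$. Consider the functions

$$\tilde A_i^z(u,y)=A_i^z(u,y)+\tfrac{\gamma_0}2\big(\|u-u_i\|^2-\|u\|^2\big),$$

which are affine in $u$. We have shown that $\max_i\tilde A_i^z=\tilde A_j^z$ on the ball of radius $\rho$ around $u_j$.

*Smoothing.* Let $\hat H_z$ be the convolution in $u$ of $\max_i\tilde A_i^z$ with a standard nonnegative radial mollifier of radius $\rho$. This operation preserves convexity, order and affine functions. Hence $\hat H_z\ge\tilde A_i^z$, with equality at $u_i$. By (4.2), the functions $\rho^q\hat H_z$ satisfy (4.1).

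The function $\hat H_z$ is the sum of the common bilinear term and the mollification of a function of $u$. The Lipschitz constant of the latter function and its value at 0 are bounded independently of $N$. After mollification, its derivatives of order $j\ge1$ are $O(\rho^{1-j})$. Thus $\rho^q\hat H_z$ and its derivatives up to order $q$ are bounded on bounded sets, uniformly in $N$.

Finally put $H_z=\chi(u)\rho^q\hat H_z+W(\|u\|)$. Here $\chi$ is a fixed smooth function equal to 1 for $\|u\|\le4\sqrt\Lambda$ and to 0 for $\|u\|\ge6\sqrt\Lambda$. The smooth convex function $W$ vanishes on $[0,2\sqrt\Lambda]$ and has $W''=C'$ on $[3\sqrt\Lambda,\infty)$.

The Hessian of $W(\|u\|)$ is at least $(C'/4)I$ for $\|u\|\ge4\sqrt\Lambda$. So $H_z$ is convex in $u$ for a large constant $C'$ independent of $N$, and Property 3 holds. Near each $u_i$ we have $H_z=\rho^q\hat H_z$. Therefore (4.1) holds locally, and by convexity it holds globally. □

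### 4.3. The hard problems

**Proof of Theorem 2.2, Part 2:** Choose $\Lambda$ with $m\Lambda/(\Lambda+q+3)\ge m-\eta$. In this proof, constants depend only on $m,q,\Lambda$. Put $s=20\varepsilon$ and $\kappa=C_1\alpha$, where the large constant $C_1$ is fixed below.

Let $c_1\le1$ be a small constant and $c$ the constant of Lemma 4.3. For small $\alpha$, let $N$ be the largest power of $N_0$ with $\kappa\le c_1cN^{-(\Lambda+q+3)}$. The objects of that lemma then satisfy

$$\kappa\le c_1\gamma\rho^2,\qquad N\ge c'\alpha^{-1/(\Lambda+q+3)}.\tag{4.4}$$

*The data.* The follower's variable is $x=(u^1,\dots,u^m,t_1,\dots,t_m,\sigma)$, with $u^k\in R^{n_0}$ and $t_k,\sigma\in R$. The constraints are $\|x\|^2-1\le0$ and

$$s^2H_z\big(u^k/s,\ \sin^2(\pi y^{(k)}/s)\big)-t_k\le0,\qquad z\in Z,\ k=1,\dots,m,$$

where $y^{(k)}$ is the $k$-th coordinate of $y$. Put

$$F=\tfrac12\|x\|^2-\sigma,\qquad\bar f=\sum_k\big(\tfrac\gamma2\|u^k\|^2+t_k\big)+\tfrac\kappa2\sigma^2,\qquad f_0=\bar f+\alpha\sigma.$$

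An index $J$ selects, for each $k$, one of the $N^\Lambda$ indices $i(k)$ and an integer $0\le l(k)<\lfloor1/s\rfloor$. By (4.4), there are at least $c''\varepsilon^{-m}\alpha^{-m+\eta}$ indices $J$.

Fix smooth functions $\chi_0,\chi_1$ with values in $[0,1]$. The first is supported in the unit ball of $R^{n_0}$ and has $\chi_0(0)=1$. The second is supported in $[-1/8,5/8]$ and equals 1 on $[0,1/2]$. Let $f_J=f_0-\Gamma_J$, where

$$\Gamma_J=\frac{\kappa s^2}2\tanh\frac\sigma s\ \prod_k\chi_0\Big(\frac{u^k/s-u_{i(k)}}\rho\Big)\,\chi_1\Big(\frac{y^{(k)}}s-l(k)\Big).$$

The supports $\Omega_J$ of the functions $\Gamma_J$ are pairwise disjoint.

*The assumptions.* Property 3 of Lemma 4.3 and $\kappa\le\rho^q$ show that, on $U_2\times Y$, all values and gradients are bounded by a constant. They also show that the derivatives of order $j$, $2\le j\le q$, are $O(s^{2-j})$. This gives (B1) and the additional bounds in the theorem.

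The function $f_J$ is linear in $t$. In its Hessian, the $uu$-block is at least $(\gamma-C\kappa/\rho^2)I$ and the $\sigma\sigma$-entry is at least $\kappa/2$. The mixed block has norm at most $C\kappa/\rho$. By (4.4), the Hessian is positive semidefinite if $c_1$ is small. So (B2) holds.

Condition (B3) is clear. For small $s$, the point with $u^k=0$, $t_k=1/(2\sqrt m)$ and $\sigma=0$ verifies (B4).

*The optimal values.* We have $f_0+\alpha F=\bar f+\frac\alpha2\|x\|^2$. Replacing $\sigma$ by 0 preserves feasibility, so the minimizer has $\sigma=0$. Hence $\Phi_\alpha\ge0$ for $f_0$.

For given $J$, choose $y^J\in Y$ with coordinates $s(l(k)+\tau_k)$, where $\tau_k\in[0,1/2]$ and $\sin^2(\pi\tau_k)=y_{i(k)}$. By (4.1), each of the $m+1$ summands of $\bar f$ is nonnegative on $M(y^J)$. The point given by

$$u^k=su_{i(k)},\qquad t_k=-\tfrac\gamma2\|u^k\|^2,\qquad\sigma=s/2$$

has norm $O(s)$, and for small $s$ it is feasible by the equality in (4.1). Its objective value is

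$$f_J+\alpha F=\kappa s^2\big(\tfrac18-\tfrac12\tanh\tfrac12\big)+O(\alpha s^2)\le-\kappa s^2/10$$

if $C_1$ is large, because $\frac18-\frac12\tanh\frac12<-0.106$. At the minimizer $x$ of $f_J+\alpha F$ on $M(y^J)$ we therefore have

$$\frac{\kappa s^2}{10}\le\bar f+\frac{\kappa s^2}{10}\le\Gamma_J\le\frac{\kappa s^2}2.$$

It follows that $(x,y^J)\in\Omega_J$ and $s/5\le\sigma\le s$. It also follows that $\|u^k\|=O(s)$ and $|t_k|=O(s^2)$. For small $s$ we get

$$\Phi_\alpha(y^J)\le O(s^2)-s/5\le-s/10=-2\varepsilon.$$

Lemma 4.1 completes the proof. □

## 5. Remarks about the original problem

**1.** The lower bounds are not caused by the regularization. Let $\varphi(y)=\min\{f(x,y)\mid x\in M(y)\}$. Call $(x,y)$ a *$(\delta,\varepsilon)$-solution* of **(P)** if

$$y\in Y,\quad x\in M(y),\quad f(x,y)\le\varphi(y)+\delta,\quad F(x,y)\le v+\varepsilon.$$

**Corollary 5.1.** *Fix a sufficiently small $\varepsilon>0$ and let $\delta\searrow0$. A $(\delta,\varepsilon)$-solution can be found with $O(\delta^{-m/2}\log(1/\delta))$ queries on $\mathcal P_{cr}$ and with $O(\delta^{-m}\log(1/\delta))$ queries on $\mathcal P$. On the two classes of Theorem 2.2, with $B$ doubled, it requires $c\,\delta^{-m/2}$ and $c\,\delta^{-m+\eta}$ queries, respectively.*

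**Proof:** Comparing $x_\alpha(y)$ with the points of $\Psi(y)$, as in [4, Theorem 2.1], gives $\min_Y\Phi_\alpha\le v$ and $f(x_\alpha(y),y)\le\varphi(y)+2B\alpha$. The upper bounds follow from Theorem 2.1 with $\alpha=\delta/(2B)$.

For the lower bounds put $\alpha=4\delta/\varepsilon^2$. Use the problems of Section 4 with lower level objectives $f_0+\alpha F$ and $f_J+\alpha F$, and write $\sigma=x$ in the case $n=1$. For each $J$ we have $v\le-2\varepsilon$, so a $(\delta,\varepsilon)$-solution $(x,y)$ has $\sigma\ge\varepsilon$.

The minimizer of $f_0+\alpha F$ on $M(y)$ has $\sigma=0$, and there $f_J=f_0$. If $(x,y)\notin\Omega_J$, strong convexity shows that the lower level error of $x$ is at least $\alpha\varepsilon^2/2>\delta$. Hence the output must lie in $\Omega_J$, and the count in Lemma 4.1 applies. □

Thus, among bounds valid for all $n$ and $p$, the regularization of [4] combined with the search algorithm attains the best exponent of $1/\delta$ in both classes.

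**2.** The construction also produces many local minima. In Section 4.3, subtract all the functions $\Gamma_J$ from $f_0$ at once. Since their supports are disjoint, the problem stays in $\mathcal P$, and its solution at $y^J$ is the one found for $f_J$.

Let $x_\alpha^0(\cdot)$ be the solution for $f_0$. The sets $\{y\in Y\mid(x^0_\alpha(y),y)\in\Omega_J\}$ are compact and disjoint, the $J$-th one contains $y^J$, and $\Phi_\alpha\ge0$ outside their union. Therefore $\{\Phi_\alpha<0\}$ has at least $c\,\varepsilon^{-m}\alpha^{-m+\eta}$ components, each containing a local minimum of value at most $-2\varepsilon$.

**3.** The results concern global solutions and give no lower bound for finding a stationary point. The hard problems depend on $\alpha$ and $\varepsilon$, and their numbers of variables and constraints grow as $\eta\searrow0$. We have not determined the exact exponent on $\mathcal P$ for prescribed $n$ and $p$, nor whether the logarithm in Theorem 2.1 is needed.

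## Appendix

**Proof of Lemma 3.3:** We may assume $\|\Delta y\|<B^{-2}$, since otherwise $\mathcal R\gtrsim1$. The convex functions $\psi_k(\tau)=g_k(x_\tau,y)$ then satisfy $\psi_k<1/B$ on $[0,1]$. Put

$$V_k=\max_{[0,1]}|\psi_k|+\int_0^1|\psi_k'|\,d\tau.$$

If $\lambda_k>0$, then $\psi_k(0)=0$, and monotonicity of $\psi_k'$ gives

$$\tfrac12V_k\le\int_0^1|\psi_k'|\,d\tau\le|\psi_k'(0)|+D_k\le|\psi_k(1)|+2D_k.$$

By (3.5) and $\lambda_k|g_k(x',y')|\le E$, we get $\lambda_kV_k\lesssim\mathcal R$. Exchanging the two states changes $V_k$ by $O(\|\Delta y\|)$, so also $\lambda'_kV_k\lesssim\mathcal R$. Hence

$$|\mu_k|V_k\lesssim\mathcal R.\tag{A.1}$$

Let $I=\{k:V_k<1/B\}$. For $k\notin I$ we have $|\mu_k|\lesssim\mathcal R$. Thus (3.4) implies

$$\Big\|\sum_{k\in I}\mu_k\nabla_xg_k(x_\tau,y)\Big\|\lesssim\mathcal R.\tag{A.2}$$

It suffices to prove

$$\Big\|\frac d{d\tau}\sum_{k\in I}\mu_k\nabla_yg_k(x_\tau,y)\Big\|\lesssim\mathcal R+\sum_{j\in I}|\mu_j|\,|\psi_j'(\tau)|.\tag{A.3}$$

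Indeed, the integral of the right-hand side is $O(\mathcal R)$ by (A.1). Restoring the indices outside $I$ and replacing $(x',y)$ by $(x',y')$ also cost $O(\mathcal R)$.

Fix $\tau$ and let $a_k(\tilde y)=\nabla_xg_k(x_\tau,\tilde y)$, $k\in I$. Condition (CR) applies to these vectors for all $\tilde y\in Y$ near $y$. Singular values are continuous, so every subfamily has constant rank there.

Go through $I$ in order of decreasing $|\mu_k|$, and put $k$ into a set $K$ if $a_k(y)$ is not in the span of its predecessors. By constant rank,

$$a_k(\tilde y)=\sum_jc_{kj}(\tilde y)a_j(\tilde y),\qquad k\in I\setminus K,$$

where $j$ runs through the elements of $K$ preceding $k$. In particular, $|\mu_k|\le|\mu_j|$ for these $j$. By (CR) and the normal equations, the functions $c_{kj}$ and their gradients are $O(1)$.

Put $\tilde\mu_j=\mu_j+\sum_k\mu_kc_{kj}(y)$ for $j\in K$. Then $\sum_I\mu_ka_k(y)=\sum_K\tilde\mu_ja_j(y)$, so $\|\tilde\mu\|\lesssim\mathcal R$ by (A.2) and (CR).

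The vector on the left of (A.3) is the gradient of $\sum_I\mu_k\langle a_k(\cdot),\Delta x\rangle$ at $y$. Differentiating the representation above, one-sidedly if $y$ is on the boundary of $Y$, we find that it equals

$$\sum_{j\in K}\tilde\mu_j\nabla\langle a_j(\cdot),\Delta x\rangle(y)+\sum_{k,j}\mu_k\,\psi_j'(\tau)\,\nabla c_{kj}(y).$$

This proves (A.3). □

The proof of Lemma 4.2 starts from the classical fact that the triangular sign matrix of order $N_0$ has a representation with margin of order $1/\log N_0$ (cf. [5, 11]). We iterate this representation without raising the dimension, using the group law and the dilations of the Heisenberg group. That step was suggested by the vertical curves of Hausdorff dimension greater than two in [1]. See [7] for this geometry.

**Proof of Lemma 4.2:** On $\mathbb C^{7N_0}$ consider the skew-symmetric real bilinear form $[u,u']=\operatorname{Im}\sum_ku_k\overline{u'_k}$. Let $\mathsf H=\sum_{k=1}^{7N_0}1/k$ and $r=1/(24\mathsf H)$. Define unit vectors

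$$e_i=\Big((k\mathsf H)^{-1/2}\exp\big(\sqrt{-1}\,ki/N_0\big)\Big)_{k=1}^{7N_0},\qquad0\le i<N_0.$$

For $i>j$ put $\phi=(i-j)/N_0\in[1/N_0,1)$. The series $\sum_{k\ge1}\sin(k\phi)/k$ has the value $(\pi-\phi)/2>1$. By summation by parts, its tail beyond $7N_0$ has absolute value at most $1/(7N_0\sin(\phi/2))\le\pi/7<1/2$. Hence

$$[e_i,e_j]\ge\frac1{2\mathsf H}=12r\qquad(i>j).$$

Let $N=N_0^K$. Write $0\le i<N$ in base $N_0$ as $(i_1,\dots,i_K)$, with the most significant digit first. Put

$$p_i=\sum_tr^te_{i_t},\qquad\tau_i=\sum_{t<t'}r^{t+t'}[e_{i_t},e_{i_{t'}}],\qquad X_{ij}=\tau_i-\tau_j+[p_i,p_j].$$

Then $X_{ij}=-X_{ji}$. Let $i>j$ first differ in position $\ell$, and let $\bar p=\sum_{t<\ell}r^te_{i_t}$. The terms involving the common digits contribute $[\bar p,p_i-p_j]$ to $\tau_i-\tau_j$ and $[\bar p,p_j-p_i]$ to $[p_i,p_j]$. These contributions cancel, so all sums in $X_{ij}$ may be restricted to $t,t'\ge\ell$.

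The term $r^{2\ell}[e_{i_\ell},e_{j_\ell}]$ is at least $12r^{2\ell+1}$. The other terms have total absolute value at most

$$2r^{2\ell}\big((1-r)^{-2}-1\big)\le6r^{2\ell+1}.$$

Thus $X_{ij}\ge6r^{2K+1}\ge4r^{3K}$.

Identify $R^2\times\mathbb C^{7N_0}$ with $R^d$, $d=14N_0+2$, and set

$$w_i=\tfrac12(\tau_i,\,1,\,p_i),\qquad v_j=\tfrac12(1,\,-\tau_j,\,\sqrt{-1}\,p_j).$$

These vectors lie in the unit ball, and $\langle w_i,v_j\rangle=X_{ij}/4$. Since $\mathsf H\le1+\log(7N_0)$, we can choose $N_0$ with $r^3\ge N_0^{-\theta}$. Then $r^{3K}\ge N^{-\theta}$. □

## References

1. G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.
2. K. Blechschmidt, J. Giesen, and S. Laue, "Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains," Proc. ICML, PMLR vol. 37, pp. 438–447, 2015.
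3. J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, "Geometric and computational hardness of bilevel programming," arXiv:2407.12372, 2024.
4. S. Dempe and H. Schmidt, "On an algorithm solving two-level programming problems with nonunique lower level solutions," Comput. Optim. Appl., vol. 6, pp. 227–249, 1996.
5. J. Forster, N. Schmitt, H.U. Simon, and T. Suttorp, "Estimating the optimal margins of embeddings in Euclidean half spaces," Machine Learning, vol. 51, pp. 263–281, 2003.
6. J. Giesen, J. Müller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," Advances in Neural Information Processing Systems, vol. 25, 2012.
7. M. Gromov, "Carnot–Carathéodory spaces seen from within," in Sub-Riemannian Geometry, Birkhäuser: Basel, pp. 79–323, 1996.
8. B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," Pacific J. Math., vol. 10, pp. 1257–1261, 1960.
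9. R. Janin, "Directional derivative of the marginal function in nonlinear programming," Math. Programming Stud., vol. 21, pp. 110–126, 1984.
10. X. Jiang, C. He, M. Hong, and S. Zhang, "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem," arXiv:2605.14409, 2026.
11. S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," Studia Math., vol. 34, pp. 43–68, 1970.
12. A.Yu. Levin, "On an algorithm for the minimization of convex functions," Soviet Math. Dokl., vol. 6, pp. 286–290, 1965.
13. P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167, 2023.
14. G.J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Math. J., vol. 29, pp. 341–346, 1962.
15. A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley: New York, 1983.
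16. D. Ralph and S. Dempe, "Directional derivatives of the solution of a parametric nonlinear program," Math. Programming, vol. 70, pp. 159–172, 1995.
17. S.M. Robinson, "Generalized equations and their solutions, Part II: Applications to nonlinear programming," Math. Programming Stud., vol. 19, pp. 200–221, 1982.
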